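# No New Colours below a Critical Exponent: The Global Minimizers of Vector-Valued Objectives with Nonsmooth Nonconvex Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova showed that when data fidelity and regularization are both nonsmooth and nonconvex, restored pixels fit the data or copy their neighbours, so no new grey level is created. We ask whether new *colours* are created. Let both terms be sums of α-th powers of Euclidean distances, from pixels to data and between neighbouring pixels, and let the data contain at most k colours. We prove that some global minimizer uses only these colours as soon as

$$\alpha\leqslant\alpha_k=\frac{2\ln\frac{k}{k-1}}{\ln\frac{2k}{k-1}},$$

whatever the pixel graph and the regularization parameter. The bound is exact in dimension at least k − 1, and has the right order in every dimension at least 3. Over all metric colour spaces, the exact bound is $\log_2\frac{k}{k-1}$. The proof rounds an arbitrary image to the data colours with the help of an electrical network. The same two numbers are the largest exponents for which Hölder maps from k points of a Hilbert space, respectively of a metric space, into a Banach space always extend with the same constant.

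**Keywords:** Colour images, Non-smooth analysis, Non-convex analysis, Regularization, Electrical networks, Randomized rounding, Hölder extension.

## 1 Introduction

Let $(X,d)$ be a metric space whose points are called colours. The main example is $\mathbb R^N$ with the Euclidean distance. An image is an element $u\in X^p$. For $i\in I=\{1,\dots,q\}$, a datum $v[i]\in X$ is observed at the pixel $n_i$; a pixel may be observed several times or not at all. Given a set $J$ of $r$ pairs of neighbouring pixels and $\beta>0$, the objective is

$$\mathfrak F(u,v)=\sum_{i\in I}\psi\big(d(u[n_i],v[i])\big)+\beta\sum_{\{m,n\}\in J}\varphi\big(d(u[m],u[n])\big).\tag{1}$$

The set $S=\{v[i]:i\in I\}$ is the *palette* of the data. We use the following assumptions.

**H1** *Every connected component of the pixel graph contains an observed pixel.*

**H2(α)** *Each of $f=\psi$ and $f=\varphi$ has the form $f(t)=\tilde f(t^\alpha)$, where $\tilde f:\mathbb R_+\to\mathbb R_+$ is concave and strictly increasing, with $\tilde f(0)=0$.*

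**H3(α)** *H2(α) holds and both functions $\tilde f$ are strictly concave.*

For instance, $t^\alpha$ meets H2(α), while $\ln(1+t^\alpha)$ and $t^\alpha/(1+t^\alpha)$ meet H3(α). Note that H2(α) implies H3(α′) for all $\alpha'>\alpha$.

For $k\geqslant2$ put

$$\gamma_k=\log_2\frac{k}{k-1},\qquad \alpha_k=\frac{2\gamma_k}{1+\gamma_k}.\tag{2}$$

Both sequences decrease, and $\alpha_k\sim 2/(k\ln2)$.

**Table 1.** The critical exponents, to three decimals.

| $k$ | 2 | 3 | 4 | 5 | 8 | 16 |
|---|---|---|---|---|---|---|
| $\alpha_k$ (Hilbert spaces) | 1 | 0.738 | 0.587 | 0.487 | 0.323 | 0.170 |
| $\gamma_k$ (metric spaces) | 1 | 0.585 | 0.415 | 0.322 | 0.193 | 0.093 |

**Definition 1.** *The exponent α is* k-admissible *for $X$ if $0<\alpha\leqslant\gamma_k$, or if $X$ is a subset of a Hilbert space and $0<\alpha\leqslant\alpha_k$.*

### 1.1 Motivation

For $X=\mathbb R$ and concave potentials, one of them strictly concave, Nikolova [13, Theorem 2] proves under a rank condition that each local minimizer is determined by the data it fits and the differences it annihilates. For (1), this puts the minimizer in $S^p$. The argument rests on a negative second derivative, and it breaks down as soon as there are two channels.

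*Example 1.* Let a single pixel be observed three times, the data being the vertices of an equilateral triangle inscribed in the unit circle of $\mathbb R^2$. Let $\psi(t)=t^\alpha$. The Hessian of $\mathfrak F(\cdot,v)$ at the centre is

$$\alpha\sum_{i=1}^3\big(\mathrm I-(2-\alpha)v[i]v[i]^\top\big)=\tfrac32\alpha^2\,\mathrm I .$$

So the centre, which fits no datum, is a strict local minimizer for every $\alpha>0$. However, it costs $3$, whereas a vertex costs $2\cdot3^{\alpha/2}$. The vertices are at least as good exactly when $\alpha\leqslant\alpha_3$.

This suggests that the scalar phenomenon may survive for *global* minimizers, with a trade-off between nonconvexity and the size of the palette. How many colours does a given exponent tolerate? One could expect irregular palettes, or large images where many new colours support each other, to be worse than Example 1. We show that they are not: the worst case is one new colour at the centre of a regular simplex.

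The closest earlier results are the following. Besides [13], minimizers with values in the data are known for $L^1$-TV on real signals [14]. The one-pixel problem with power costs is Cooper's location problem, which has been treated by iterative methods; see [3]. Minimization of sums of distances over $S^p$ is Karzanov's 0-extension problem [7], whose link with Lipschitz extension is explained in [12].

For Banach-valued maps on k points, Lee and Naor [9] obtain extensions with a loss $O(\log k/\log\log k)$, and $O(\sqrt{\log k})$ in Hilbert space. Naor [11] shows that concave transforms of a metric increase its extension modulus by at most a universal factor. Basso [1] extends α-Hölder maps to m further points of a Hilbert space with a loss $(m+1)^{\alpha/2}$. Our question tolerates no loss at all, as in Minty's theorem [10], which needs a Hilbert target. To our knowledge, the thresholds (2) are new even for one pixel.

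Our construction combines known tools: the Weiszfeld–Cooper weights (see [3]), the harmonic probabilities of random walker segmentation [5], and rounding by exponential clocks [8], [4], [2]. Flows made of $2\times2$ minors, like those of Lemma 3, appear in [1, Section 6], where their total size is bounded through the number of added points. The new ingredient is Lemma 4, an estimate that does not involve the size of the network.

### 1.2 Notations

A *network* is a finite set $V$ with *terminals* $S=\{s_1,\dots,s_k\}\subseteq V$, $k\geqslant2$, and conductances $c_e=c_{xy}\geqslant0$ on the pairs $e=\{x,y\}$ of distinct points. The pairs with $c_e>0$ are the *edges*. Every point must be joined to $S$ by a path of edges. We put

$$\mathcal Lh(x)=\sum_{y\neq x}c_{xy}\big(h(y)-h(x)\big).$$

For $1\leqslant i\leqslant k$, let $h_i$ be the unique function that equals $1$ at $s_i$, equals $0$ at the other terminals, and satisfies $\mathcal Lh_i=0$ on $V\setminus S$. By the maximum principle, $h(x)=(h_1(x),\dots,h_k(x))$ is a probability vector. We write

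$$W_{ij}(x,y)=h_i(x)h_j(y)-h_j(x)h_i(y),\qquad \Lambda_{ij}=\mathcal Lh_j(s_i)\geqslant 0\quad(i\neq j).$$

The number $|W_{ij}(x,y)|$ depends only on $e=\{x,y\}$ and is denoted by $|W_{ij}(e)|$. For $t\in\mathbb R_+^n$ and $\kappa\geqslant0$, set

$$Q_\kappa(t)=\sum_at_a^2+\kappa\sum_{a<b}t_at_b .$$

### 1.3 Outline of the Paper

Section 2 contains the estimates. The main result is proved in section 3, and its sharpness in section 4. Section 5 deals with unrestricted palettes and general linear operators. Section 6 gives the application to Hölder maps.

## 2 Preliminaries

### 2.1 Powers Are Dominated by Quadratic Forms

The two-term case of (ii) below is known, see [6]; we include a proof.

**Lemma 1.** *Let $0<\alpha\leqslant1$, $\ell=2-\alpha$ and $t\in\mathbb R_+^n$. Then*

*(i) $\big(\sum_at_a\big)^\alpha\sum_at_a^\ell\leqslant Q_\kappa(t)$ for $\kappa=2^{1+\alpha}-2$;*

*(ii) $\big(\sum_at_a^\ell\big)^{2/\ell}\leqslant Q_\kappa(t)$ for $\kappa=2^{2/\ell}-2$.*

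*Moreover, $\kappa\leqslant\frac2{k-1}$ in (i) if $\alpha\leqslant\gamma_k$, and in (ii) if $\alpha\leqslant\alpha_k$.*

*Proof.* We may assume that all $t_a>0$.

(i) Put $\chi(s)=1-s^\ell-(1-s)^\ell-(2-\kappa)s(1-s)$. Then $\chi(0)=\chi(\frac12)=\chi'(\frac12)=0$, and

$$\chi'''(s)=\alpha\ell(\ell-1)\big(s^{\ell-3}-(1-s)^{\ell-3}\big)\geqslant0\quad\text{on }(0,\tfrac12].$$

Thus $\chi'$ is convex on $(0,\frac12]$, and the set where $\chi'\leqslant0$ is an interval ending at $\frac12$. So $\chi$ is first nondecreasing and then nonincreasing on $[0,\frac12]$. Hence $\chi\geqslant0$ there, and on $[0,1]$ by symmetry. Since $\kappa\leqslant2$, for $x,y>0$ with $x+y\leqslant1$ we get

$$(x+y)^\ell-x^\ell-y^\ell\geqslant(2-\kappa)xy\,(x+y)^{-\alpha}\geqslant(2-\kappa)xy.\tag{3}$$

By homogeneity, let $\sum_at_a=1$. The claim then reads

$$\sum_at_a^\ell+(2-\kappa)\sum_{a<b}t_at_b\leqslant1 .$$

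By (3), replacing two entries by their sum does not decrease the left side. When one entry remains, that side equals $1$.

(ii) Let first $n=2$ and put $\mu=2/\ell\in(1,2]$. By homogeneity and symmetry, take $t_1^\ell=e^s$ and $t_2^\ell=e^{-s}$ with $s\geqslant0$. The claim becomes

$$(2\cosh s)^\mu-2\cosh(\mu s)\leqslant2^\mu-2 ,$$

with equality at $s=0$. The derivative of the left side is $2\mu\big[(2\cosh s)^{\mu-1}\sinh s-\sinh(\mu s)\big]$. It is nonpositive for $s>0$, because the concavity of $\mu\mapsto\ln\sinh(\mu s)$ gives

$$\sinh(\mu s)\geqslant(\sinh s)^{2-\mu}(\sinh2s)^{\mu-1}=(2\cosh s)^{\mu-1}\sinh s .$$

For $n>2$, apply the two-term case to $T=(\sum_{a<n}t_a^\ell)^{1/\ell}$ and $t_n$. Then bound $T^2$ by induction, and use $T\leqslant\sum_{a<n}t_a$ in the cross term.

The last assertion follows from $2/(2-\alpha_k)=1+\gamma_k$ and $2^{1+\gamma_k}-2=\frac2{k-1}$. ∎

### 2.2 Rounding Is Paid for by Minors

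Let $Z_1,\dots,Z_k$ be independent exponential random variables with mean one. For a probability vector $a\in\mathbb R^k$, let $\iota(a)$ be the index that maximizes $a_i/Z_i$. It is almost surely unique, and $\mathbb P(\iota(a)=i)=a_i$. The same variables $Z_i$ serve for all vectors $a$.

**Lemma 2.** *For probability vectors $a,b$ and any metric $\varrho$ on $\{1,\dots,k\}$,*

$$\mathbb E\,\varrho\big(\iota(a),\iota(b)\big)\leqslant\sum_{i<j}|a_ib_j-a_jb_i|\,\varrho(i,j).$$

*Proof.* Put $a^t=(1-t)a+tb$ and consider the affine functions $t\mapsto a_i^t/Z_i$ on $[0,1]$. Their upper envelope is positive and convex. Let $\Omega_{ij}$ be the event that the $i$-th and $j$-th functions meet on the envelope at some $t\in(0,1)$.

Following the envelope from $0$ to $1$, we pass from $\iota(a)$ to $\iota(b)$ through distinct indices, and $\Omega_{ij}$ occurs for any two consecutive ones. By the triangle inequality, it suffices to prove $\mathbb P(\Omega_{ij})=|W|$, where $W=a_ib_j-a_jb_i$.

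If $W=0$, the vectors $(a_i^t,a_j^t)$ all lie on one line through the origin. A meeting at a positive level then forces $Z_j/Z_i$ to take a prescribed value, which has probability zero.

Let $W\neq0$. Then $\eta(t)=a_i^t+a_j^t>0$ on $[0,1]$, and $\xi(t)=a_j^t/\eta(t)$ has derivative $W/\eta(t)^2$. Put $Z=Z_i+Z_j$. The ratio $Z_j/Z$ is uniform on $(0,1)$, and is independent of $Z$ and of the remaining $Z_l$.

The two functions meet at $t$ if and only if $Z_j/Z=\xi(t)$, and their common value is then $\eta(t)/Z$. Given $Z_j/Z=\xi(t)$, no other function exceeds this value at $t$ with probability

$$\mathbb E\exp\Big(-Z\,\frac{1-\eta(t)}{\eta(t)}\Big)=\Big(1+\frac{1-\eta(t)}{\eta(t)}\Big)^{-2}=\eta(t)^2 .$$

Therefore $\mathbb P(\Omega_{ij})=\int_0^1\eta(t)^2|\xi'(t)|\,dt=|W|$. ∎

### 2.3 The Minors Travel along Paths

**Lemma 3.** *In any network, for each $i<j$ there is a finite, possibly empty, family $\Pi_{ij}$ of simple paths from $s_i$ to $s_j$, with weights $m(\pi)>0$, such that*

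$$\sum_{\pi\in\Pi_{ij}}m(\pi)=\Lambda_{ij},\qquad\sum_{\pi\in\Pi_{ij}:\ e\in\pi}m(\pi)=c_e|W_{ij}(e)|\quad\text{for every edge }e.\tag{4}$$

*Moreover $\Lambda_{ij}=\Lambda_{ji}$. The function $h_{ij}=h_i+h_j$ is positive along each $\pi\in\Pi_{ij}$, and*

$$\sum_{e=\{x,y\}\in\pi}\frac{|W_{ij}(e)|}{h_{ij}(x)h_{ij}(y)}=1 .\tag{5}$$

*Proof.* The function $c_{xy}W_{ij}(x,y)$ is antisymmetric in $(x,y)$, so it defines a flow. Its outflow at $x$ is

$$h_i(x)\mathcal Lh_j(x)-h_j(x)\mathcal Lh_i(x).$$

This equals $\Lambda_{ij}$ at $s_i$, equals $-\Lambda_{ji}$ at $s_j$, and vanishes elsewhere. The outflows sum to zero, whence $\Lambda_{ij}=\Lambda_{ji}$.

If $W_{ij}(x,y)\neq0$, then $h_{ij}$ is positive at $x$ and $y$, and $\xi=h_j/h_{ij}$ satisfies

$$\xi(y)-\xi(x)=\frac{W_{ij}(x,y)}{h_{ij}(x)h_{ij}(y)} .$$

So $\xi$ increases strictly in the direction of the flow, and the flow has no directed cycle. An acyclic flow with one source and one sink is a positive combination of directed paths from the source to the sink. This gives (4). Along each of these paths $\xi$ increases from $\xi(s_i)=0$ to $\xi(s_j)=1$, which gives (5). ∎

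Let $\Pi$ be the union of the families $\Pi_{ij}$. The next estimate holds for arbitrary edge lengths; no geometry enters.

**Lemma 4.** *Let a number $\delta_e\geqslant0$ be given for each edge, and write $\delta_\pi=(\delta_e)_{e\in\pi}$. Then*

$$\sum_{\pi\in\Pi}m(\pi)\,Q_{2/(k-1)}(\delta_\pi)\leqslant\sum_ec_e\delta_e^2 .$$

*Proof.* For $e=\{x,y\}$ put $\theta_e=\sum_ih_i(x)h_i(y)$. Since $h(x)$ and $h(y)$ are probability vectors, $\sum_{i\neq j}h_i(x)h_j(y)=1-\theta_e$. Consequently

$$\sum_{i<j}|W_{ij}(e)|\leqslant1-\theta_e,\qquad\sum_{i<j}h_{ij}(x)h_{ij}(y)=(k-1)\theta_e+1-\theta_e .\tag{6}$$

By (4) and the first relation in (6),

$$\sum_{\pi\in\Pi}m(\pi)\sum_{e\in\pi}\delta_e^2\leqslant\sum_e(1-\theta_e)\,c_e\delta_e^2 .\tag{7}$$

For $\pi\in\Pi_{ij}$, (5) and the Cauchy–Schwarz inequality give

$$\Big(\sum_{e\in\pi}\delta_e\Big)^2\leqslant\sum_{e=\{x,y\}\in\pi}\frac{h_{ij}(x)h_{ij}(y)}{|W_{ij}(e)|}\,\delta_e^2 .$$

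Multiply by $m(\pi)$ and sum over $\pi$. By (4) the denominators cancel, and the second relation in (6) yields

$$\sum_{\pi\in\Pi}m(\pi)\Big(\sum_{e\in\pi}\delta_e\Big)^2\leqslant\sum_e\big(1+(k-2)\theta_e\big)\,c_e\delta_e^2 .\tag{8}$$

Now add $k-2$ times (7) to (8). The numbers $\theta_e$ disappear, and the right side becomes $(k-1)\sum_ec_e\delta_e^2$. On the left side, use

$$(k-2)\sum_at_a^2+\Big(\sum_at_a\Big)^2=(k-1)\,Q_{2/(k-1)}(t).\qquad∎$$

The last lemma is the classical Dirichlet principle.

**Lemma 5.** *If $V$ is a subset of a Hilbert space, then*

$$\sum_{i<j}\Lambda_{ij}\|s_i-s_j\|^2\leqslant\sum_{\{x,y\}}c_{xy}\|x-y\|^2 .$$

*Proof.* Among the maps $g$ from $V$ to the Hilbert space that fix each terminal, the energy $\sum c_{xy}\|g(x)-g(y)\|^2$ is minimized by the harmonic one, $g(x)=\sum_jh_j(x)s_j$. Since $\sum_jh_j=1$, we have $\mathcal Lg(s_i)=\sum_{j\neq i}\Lambda_{ij}(s_j-s_i)$. Summation by parts shows that the minimal energy is

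$$-\sum_i\langle s_i,\mathcal Lg(s_i)\rangle=\sum_{i<j}\Lambda_{ij}\|s_i-s_j\|^2 .$$

It remains to compare with the map $g(x)=x$. ∎

## 3 No New Colours

### 3.1 Rounding to the Palette Costs Nothing on Average

**Theorem 1.** *Let $S=\{s_1,\dots,s_k\}\subseteq V\subseteq X$, with $V$ finite and $k\geqslant2$, and let α be k-admissible. Let $w_{xy}\geqslant0$ be weights on the pairs of distinct points of $V$, such that each point is joined to $S$ through pairs of positive weight. In the network with conductances*

$$c_{xy}=w_{xy}\,d(x,y)^{\alpha-2},$$

*define the random map $R(x)=s_{\iota(h(x))}$. Then $R$ fixes every point of $S$, and*

$$\mathbb E\sum_{\{x,y\}}w_{xy}\,d(Rx,Ry)^\alpha\leqslant\sum_{\{x,y\}}w_{xy}\,d(x,y)^\alpha .\tag{9}$$

*Proof.* The first claim holds because $h(s_i)$ is the $i$-th basis vector. Put $\delta_e=d(x,y)$ for $e=\{x,y\}$, and $\ell=2-\alpha$. Then $w_e=c_e\delta_e^\ell$, and the right side of (9) is $\mathcal E=\sum_ec_e\delta_e^2$.

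For $\pi\in\Pi_{ij}$ write $d_\pi=d(s_i,s_j)$. As $\alpha\leqslant1$, the function $d^\alpha$ is a metric. By Lemma 2 and (4), the left side of (9) is at most

$$\sum_ec_e\delta_e^\ell\sum_{i<j}|W_{ij}(e)|\,d(s_i,s_j)^\alpha=\sum_{\pi\in\Pi}m(\pi)\,d_\pi^\alpha\sum_{e\in\pi}\delta_e^\ell .\tag{10}$$

Let $\alpha\leqslant\gamma_k$. Since $d_\pi\leqslant\sum_{e\in\pi}\delta_e$, Lemma 1(i) gives $d_\pi^\alpha\sum_{e\in\pi}\delta_e^\ell\leqslant Q_{2/(k-1)}(\delta_\pi)$. By Lemma 4, (10) is at most $\mathcal E$.

Let now $X$ lie in a Hilbert space and $\alpha\leqslant\alpha_k$. Young's inequality and Lemma 1(ii) give

$$d_\pi^\alpha\sum_{e\in\pi}\delta_e^\ell\leqslant\frac\alpha2\,d_\pi^2+\frac\ell2\Big(\sum_{e\in\pi}\delta_e^\ell\Big)^{2/\ell}\leqslant\frac\alpha2\,d_\pi^2+\frac\ell2\,Q_{2/(k-1)}(\delta_\pi).$$

By (4) and Lemma 5, $\sum_\pi m(\pi)d_\pi^2\leqslant\mathcal E$. Together with Lemma 4, this bounds (10) by $\frac\alpha2\mathcal E+\frac\ell2\mathcal E=\mathcal E$. ∎

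### 3.2 Global Minimizers Use the Palette

**Theorem 2.** *Consider $\mathfrak F$ in (1). Let the palette $S$ have at most k colours, let α be k-admissible, and let H1 hold.*

*(i) Under H2(α), $\mathfrak F(\cdot,v)$ has a global minimizer over $X^p$ that belongs to $S^p$.*

*(ii) Under H3(α), every global minimizer belongs to $S^p$.*

*The same holds if each term of (1) has its own potential, subject to the same assumption.*

*Proof.* Fix $u\in X^p$ and let $V=S\cup\{u[1],\dots,u[p]\}$. After absorbing β, each term of $\mathfrak F(u,v)$ reads $\tilde f(d(x,y)^\alpha)$ with $x,y\in V$. If $R:V\to S$ fixes $S$, the corresponding term of $\mathfrak F(R\circ u,v)$ is $\tilde f(d(Rx,Ry)^\alpha)$.

When $x=y$, both terms vanish. When $x\neq y$, the function $\tilde f$ has a finite positive supergradient $\omega$ at $d(x,y)^\alpha$, and

$$\tilde f\big(d(Rx,Ry)^\alpha\big)-\tilde f\big(d(x,y)^\alpha\big)\leqslant\omega\big(d(Rx,Ry)^\alpha-d(x,y)^\alpha\big).\tag{11}$$

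Let $w_{xy}$ be the sum of the numbers $\omega$ over all terms attached to the pair $\{x,y\}$. By H1, each point of $V$ is joined to $S$ through pairs of positive weight.

If $\sharp S\geqslant2$, then α is $\sharp S$-admissible, and we take $R$ from Theorem 1. If $\sharp S=1$, we take the constant map, which satisfies (9) trivially. Summing (11) and using (9), we obtain

$$\mathbb E\,\mathfrak F(R\circ u,v)\leqslant\mathfrak F(u,v).\tag{12}$$

So some element of $S^p$ is at least as good as $u$. Since $S^p$ is finite and $u$ is arbitrary, (i) follows.

Suppose that H3(α) holds and $u\notin S^p$. Some pair of positive weight then joins a point $x\in V\setminus S$ to a terminal $s_i$. The event $Rx=s_i$ has positive probability: this is clear if $\sharp S=1$, and otherwise its probability is $h_i(x)\geqslant c_{xs_i}/\sum_yc_{xy}>0$. On this event, strict concavity makes (11) strict for that pair. Hence (12) is strict, and $u$ is not a global minimizer. ∎

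For $\psi=\varphi=t^\alpha$ in Euclidean space, (i) applies when $\alpha\leqslant\alpha_k$. Part (ii) applies when $\alpha<\alpha_k$, since H3($\alpha_k$) then holds.

## 4 The Exponents Cannot Be Improved

Above the thresholds, the conclusion fails already for denoising with k pixels, whatever the regularizing potential.

**Theorem 3.** *Let the pixel graph be connected, with $k\geqslant2$ pixels, each observed once. Let $\psi(0)=\varphi(0)=0$, let $\varphi>0$ on $(0,\infty)$, and let $\psi(t)/t^\alpha$ have a finite positive limit as $t\searrow0$. Assume one of the following:*

*(a) $X$ is the Euclidean space $\mathbb R^N$, $N\geqslant k-1$, and $\alpha>\alpha_k$;*

*(b) $X$ is $\mathbb R^k$ with the $\ell_1$ norm, and $\alpha>\gamma_k$;*

*(c) $X$ is the Euclidean space $\mathbb R^N$, $N\geqslant3$, and $\alpha\geqslant3.6\,\gamma_k$.*

*Then there are data such that, for all large β, no element of $S^p$ is a global minimizer.*

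*Proof.* It suffices to find unit vectors $y_1,\dots,y_k\in X$ with

$$\sum_{i}\|y_i-y_j\|^\alpha>k\quad\text{for every }j.\tag{13}$$

Indeed, take $v[i]=\varepsilon y_i$. The zero image costs $k\psi(\varepsilon)$. For small ε, (13) makes it strictly better than every constant image in $S^p$. With ε fixed, the cost of each of the finitely many nonconstant images in $S^p$ tends to infinity with β.

(a) Take a regular simplex centred at $0$. Its edges have length $\sqrt{2k/(k-1)}=2^{(1+\gamma_k)/2}$, so (13) reads $\alpha(1+\gamma_k)/2>\gamma_k$.

(b) Take the canonical basis. Then (13) reads $(k-1)2^\alpha>k$.

(c) Choose $y_1,\dots,y_k$ on the unit sphere of $\mathbb R^3$ so as to maximize $\sum_{i<j}\|y_i-y_j\|^\alpha$. Each $y_j$ maximizes $y\mapsto\sum_{i\neq j}\|y_i-y\|^\alpha$ on the sphere, so the sum in (13) is at least the spherical mean of this function.

For $y$ uniform on the sphere, $\|y_i-y\|^2$ is uniform on $[0,4]$. Hence $\ln\|y_i-y\|$ has mean $\ln2-\frac12$. By Jensen's inequality, the sum in (13) is at least $(k-1)e^{\alpha(\ln2-1/2)}$. This exceeds $k$ because $3.6(\ln2-\frac12)>\ln2$. ∎

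*Example 2.* For RGB images, $N=3$, and power potentials, the critical exponent is exactly $\alpha_k$ when $k\leqslant4$. For larger k it lies between $2\gamma_k/(1+\gamma_k)$ and $3.6\,\gamma_k$. The exponent $0.7$, used for the data term in [13], lies between $\alpha_4$ and $\alpha_3$. So under H1, the choice $\psi=\varphi=t^{0.7}$ never creates a colour from three colours, but can create one from four.

If $\psi$ has a finite positive slope at zero, Theorem 3(a) applies with $\alpha=1$ and $k=3$. Such data terms, which are allowed in the scalar theory, can thus create a colour from three colours in two channels.

## 5 Either Fidelity or Prior for Unrestricted Palettes

We use Theorem 2 with $p=1$ in the following form. Let $y_1,\dots,y_n\in X$ with $1\leqslant n\leqslant k$, let α be k-admissible, and let each potential $f_l$ be as in H2(α).

> **(P)** The function $x\mapsto\sum_lf_l(d(x,y_l))$ attains its minimum at some $y_l$. If each $f_l$ is as in H3(α), it has no minimizer outside $\{y_1,\dots,y_n\}$.

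First we recover the pixelwise alternative of [13, Example 5].

**Corollary 1.** *Let each pixel be observed at most once and have at most $k-1$ neighbours. Let H1 and H3(α) hold, with α k-admissible. Then for any data and any global minimizer of (1), each pixel equals its datum or one of its neighbours.*

*Proof.* Freeze all pixels but one and apply (P). ∎

For Euclidean colours and $\psi=\varphi=t^\alpha$, this covers $\alpha<\alpha_5$ on the four-neighbour grid and $\alpha<\alpha_3$ for signals. The latter bound is exact.

*Example 3.* Take a chain of three pixels whose data form an equilateral triangle of side one. Let $\psi=\varphi=t^\alpha$, $\alpha_3<\alpha\leqslant1$ and $\beta<1$. Since $\|\cdot\|^\alpha$ satisfies the triangle inequality and $\beta<1$, both end pixels of a global minimizer fit their data. The middle pixel then costs at least $2\beta$ at any data colour, and $(1+2\beta)3^{-\alpha/2}$ at the centre. For β near $1$ the centre is strictly better. So the middle pixel equals neither its datum nor a neighbour.

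Next we allow the general operators of [13]. Let $u\in\mathbb R^{p\times N}$ and $v[i]\in\mathbb R^N$, and let $A$ and $G$ have the rows $a_i^\top$ and $g_j^\top$. With the Euclidean norm, put

$$\mathfrak F(u,v)=\sum_{i=1}^q\psi\big(\|u^\top a_i-v[i]\|\big)+\beta\sum_{j=1}^r\varphi\big(\|u^\top g_j\|\big).\tag{14}$$

A row is *active* at $u$ if its term vanishes. We call $u$ a *vertex* if the active rows have rank $p$. Then $u$ is the only solution of the equations $u^\top a_i=v[i]$ and $u^\top g_j=0$ that it satisfies.

**Theorem 4.** *Let $\ker A\cap\ker G=\{0\}$ and $k\geqslant\max\{2,\,q+r-p+1\}$. Under H2($\alpha_k$), some global minimizer of (14) is a vertex. Under H3($\alpha_k$), all global minimizers are vertices. For $N\geqslant k-1$, the exponent $\alpha_k$ cannot be increased in this statement.*

*Proof.* Denote the rows by $b_l$ and their targets, $v[i]$ or $0$, by $z_l$. Suppose that $u$ is not a vertex. Enlarge the set of active rows to a set of rows of rank $p-1$, and choose $\zeta\neq0$ orthogonal to it.

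The set $K=\{l:\langle b_l,\zeta\rangle\neq0\}$ is nonempty, has at most $q+r-(p-1)\leqslant k$ elements, and contains no active row. For $x\in\mathbb R^N$, replacing $u$ by $u+\zeta x^\top$ affects only the terms with $l\in K$. Their residuals become

$$\langle b_l,\zeta\rangle\,(x-y_l),\qquad y_l=\frac{z_l-u^\top b_l}{\langle b_l,\zeta\rangle}\neq0 .$$

Both H2 and H3 are preserved when the argument of a potential is rescaled. By (P), moving from $x=0$ to a suitable $y_l$ does not increase $\mathfrak F$, and decreases it strictly under H3($\alpha_k$). This proves the second claim.

The move keeps the active rows active and activates a row outside their span. After at most $p$ moves we reach a vertex that is at least as good as $u$. There are finitely many vertices, so the first claim follows.

For the last claim take $p=r=\beta=1$, $q=k-1$, $a_i=g_1=1$ and $\psi=\varphi=t^\alpha$ with $\alpha>\alpha_k$. Let $0,v[1],\dots,v[k-1]$ form a regular simplex. These k points are the only vertices, and by (13) the centre of the simplex is better than all of them. ∎

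## 6 Hölder Maps Extend without Loss

**Theorem 5.** *Let $S\subseteq X$ have $k\geqslant2$ points and let α be k-admissible. Let $Y$ be a Banach space and let $f:S\to Y$ satisfy $\|f(s)-f(s')\|\leqslant L\,d(s,s')^\alpha$. Then $f$ has an extension $\bar f:X\to\operatorname{conv}f(S)$ that satisfies the same inequality on $X$.*

*The statement is false for the class of metric spaces if $\alpha>\gamma_k$, and for the class of Hilbert spaces if $\alpha>\alpha_k$.*

*Proof.* Let $V\supseteq S$ be a finite subset of $X$. There are finitely many maps $R:V\to S$ that fix $S$. By Theorem 1,

$$\min_R\sum_{\{x,y\}}w_{xy}\big(d(Rx,Ry)^\alpha-d(x,y)^\alpha\big)\leqslant0$$

for all positive weights, and by continuity for all nonnegative ones. The minimax theorem provides a random map $R$, fixing $S$, such that $\mathbb E\,d(Rx,Ry)^\alpha\leqslant d(x,y)^\alpha$ for all $x,y\in V$ simultaneously. Then $\bar f(x)=\mathbb E f(Rx)$ is a suitable extension to $V$.

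The space $(\operatorname{conv}f(S))^X$ is compact, and each constraint on $\bar f$ is closed and involves at most two points. Hence an extension to all of $X$ exists.

For the converse, take the unit vectors $y_j$ from case (a) or (b) of Theorem 3. They have a common mutual distance $D$, and $(k-1)D^\alpha>k$. Let $Y$ be the hyperplane $\sum_iz_i=0$ of $\ell_1^k$, a classical example in the theory of projection constants. Define

$$f(y_j)=\tfrac12D^\alpha\big(e_j-\tfrac1k\mathbb 1\big),$$

where $e_j$ is the canonical basis and $\mathbb 1=\sum_je_j$. This map has $L=1$.

The function $z\mapsto\sum_j\|z-f(y_j)\|_1$ is convex on $Y$ and invariant under permutations of the coordinates. It is therefore minimal at $0$, where it equals $(k-1)D^\alpha>k$. So no value $\bar f(0)$ is within distance one of all the $f(y_j)$. ∎

## 7 Concluding Notes

For vector-valued images, the alternative between fidelity and prior is lost for local minimizers. It holds for global minimizers when the potentials are sufficiently nonconvex, and the thresholds (2) say how much nonconvexity k colours require.

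Under the assumptions of Theorem 2, minimizing (1) over $X^p$ is a labelling problem with at most k labels and no discretization error. On a chain or a tree it is solved exactly by dynamic programming. On any graph, an arbitrary image can be rounded to the palette without increasing its expected cost, by solving k linear systems with a common matrix and drawing k random numbers.

We have not determined the exact exponent in Euclidean dimensions $2\leqslant N<k-1$. For $N\geqslant3$ it has order $1/k$ by Theorems 2 and 3. For $N=2$, the case of complex-valued images, it is at least $\alpha_k$, and we leave its order open.
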